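# Sharp Limits on Averaging in Multi-Objective Competitive RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unknown vector-valued Markov game, Yu, Tian, Zhang and Sra (2021) bring the average return of $K$ episodes within about $\sqrt{SAB/K}$ of a convex target set. Errors made in different episodes may cancel in this average. We determine how much cancellation the rate needs when the target is satisfiable, meaning that one Markov policy meets it against every opponent. If expected returns are averaged over windows of $T$ episodes, the rate can be kept for $T\gtrsim\sqrt{K/(AB)}$ and for no shorter windows. Below this threshold the minimax error is
$$\min\Big\{\sqrt{S^2AB/K},\ (S^2AB/K)^{1/4}\,T^{-1/2}\Big\}.$$
Both statements hold up to logarithms and polynomial factors in the horizon $H$ and the dimension $d$. On short windows our bounds match in every parameter, at $\tilde\Theta(\sqrt{dH^3S^2AB/K})$. The lower bound assumes $B\le S$ and an opponent who sees the agent's policy. Its target is a single point.

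## 1 Introduction

For how long must a player average its returns before they meet its objectives? If a target set is only *approachable*, the answer is classical: the average of $T$ rounds can be kept within order $T^{-1/2}$ of the set (Blackwell, 1956). Prediction with two experts shows that this order cannot be improved in general. If the set is *satisfiable*, a player who knows the game needs no averaging, because one policy puts the expected return in the set whatever the opponent does.

Yu et al. (2021) formulate both conditions for episodic Markov games (MGs) with unknown transitions. With $S$ states, $A$ and $B$ actions, horizon $H$ and $d$ objectives, their bound on the distance of the $K$-episode average to the target is
$$\tilde O\Big(\sqrt{\min\{d,S\}\,dH^4SAB/K}\Big).\tag{1.1}$$
This bound uses only approachability. It permits long stretches that overshoot the target, provided that other stretches undershoot it. For a satisfiable target one would hope to do better.

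We therefore ask: *On how short a window can (1.1) be guaranteed, and what is the best rate on shorter windows?* Table 1 gives the answer.

**Table 1.** Minimax error for satisfiable targets, omitting logarithms and polynomial factors in $d,H$.

| Window length | Error | Results |
|---|---|---|
| $T\le\sqrt{K/(S^2AB)}$ | $\sqrt{S^2AB/K}$ | Theorems 1 and 2 |
| $\sqrt{K/(S^2AB)}\le T\le\sqrt{K/(AB)}$ | $(S^2AB/K)^{1/4}\,T^{-1/2}$ | Theorems 1 and 3 |
| $T\ge\sqrt{K/(AB)}$ | at most $\sqrt{SAB/K}$ | Theorem 3; Yu et al. for $T=K$ |

**Summary of contributions.**

- We prove a lower bound for every window length (Theorem 1). On short windows, meeting one linear equality constraint takes a number of episodes quadratic in $S$.
- We match this bound on short windows in all of $d,H,S,A,B,K$, up to logarithms (Theorem 2). Cancellation among as many as $\sqrt{K/(HS^2AB)}$ episodes thus gains nothing beyond logarithmic factors.
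- We give an algorithm that matches the lower bound in the intermediate range (Theorem 3). It achieves the rate (1.1) on windows of length about $\sqrt K$, which is the shortest possible (Corollary 4).

### 1.1 Related Work

**Approachability.** Abernethy et al. (2011) discuss the difference between satisfiability and approachability. Perchet and Mannor (2013) study when known games admit rates faster than $T^{-1/2}$. For unknown MGs, the closest works are Yu et al. (2021) and Miryoosefi and Jin (2022). Their dual updates contribute a term of order $T^{-1/2}$ over $T$ episodes, so these analyses give the rate $K^{-1/2}$ only on windows proportional to $K$.

**Constraints without cancellation.** Efroni et al. (2020) and Müller et al. (2024) bound the sum of per-episode violations in constrained MDPs, which corresponds to $T=1$. The bound of Efroni et al. scales as $\sqrt{S^2AK}$, whereas the standard lower bound scales as $\sqrt{SAK}$ (Domingues et al., 2021). We show that the larger power of $S$ is necessary against an opponent.

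**Quadratic dependence on the states.** Reward-free exploration needs order $S^2$ samples (Jin et al., 2020). Serving $m$ known rewards, or their convex hull, costs only a factor $\min\{S,\log m\}$ more than serving one, up to other logarithms (Chen and Zhang, 2026; Wang, 2026). Those problems need exponentially many objectives to reach $S^2$. Our construction has one known scalar reward.

**Multi-objective stochastic games.** Chen et al. (2012, 2013) study exact expected payoffs and multiple objectives in known games. Ganguly and Ghosh (2025) show that Markov policies can be suboptimal in robust constrained MDPs. In our games a perfect Markov policy exists, and the difficulty is learning it.

**Techniques.** We hide a transition by moment matching, as in the estimation of $L_1$ functionals (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2018). The waiting state and tree that give the dependence on $H$ come from Domingues et al. (2021). The upper bounds use second-order exponential weights (Cesa-Bianchi et al., 2007) and the profile counting of Zhang et al. (2024).

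## 2 Background and Problem Setup

### 2.1 Vector-valued Markov Games

**Model.** We use the model of Yu et al. (2021). An episode has $H$ steps and starts at a fixed state $s_1$. Write $z=(h,s,a,b)$ for a step, a state, and the simultaneous actions of the agent and the adversary. There are $N=HSAB$ such tuples. Each has a known return $\mathbf r_z\in[0,1]^d$ and an unknown next-state distribution $P_z$. We write $P_zf=\sum_{s'}P_z(s')f(s')$.

**Interaction protocol.** Policies are Markov: $\mu_h(s)$ and $\nu_h(s)$ are distributions over actions. In episode $k$ the agent chooses $\mu^k$, possibly at random. The adversary then chooses $\nu^k$, knowing $\mu^k$ and the past. The agent observes the states and both players' actions, but not $\nu^k$. When the past determines $\mu^k$, as in the algorithms of Yu et al., showing $\mu^k$ gives the adversary no extra power.

**Value functions.** Let $\mathbf V_h^{\mu,\nu}(s)$ be the expected return from state $s$ at step $h$, and put $\mathbf V^k=\mathbf V_1^{\mu^k,\nu^k}(s_1)$. The scalarized minimax value is $V_h^\star(\theta,s)=\min_\mu\max_\nu\theta\cdot\mathbf V_h^{\mu,\nu}(s)$.

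**Assumption 1 (Satisfiability).** The known target $\mathbb W^\star\subseteq[0,H]^d$ is closed and convex, and some policy $\mu$ has $\mathbf V_1^{\mu,\nu}(s_1)\in\mathbb W^\star$ for every $\nu$.

### 2.2 Window Error

Let $T$ divide $K$, and split the episodes into consecutive windows $I$ of length $T$. With Euclidean distance, define
$$\mathrm{Err}_T=\frac TK\sum_I\operatorname{dist}\Big(\frac1T\sum_{k\in I}\mathbf V^k,\ \mathbb W^\star\Big).$$
Convexity gives $\mathrm{Err}_K\le\mathrm{Err}_T\le\mathrm{Err}_1$.

As in the constrained MDP literature, we use expected returns. Realized window averages can fluctuate by order $T^{-1/2}$ even under a satisfying policy. At $T=K$ our criterion agrees with that of Yu et al. up to $\sqrt{dH^2/K}$ in expectation.

Throughout, $K\ge HS^2AB$, the agent knows $K$ and $T$, and
$$D=\sqrt d\,H,\qquad \epsilon=\sqrt{HS^2AB/K},\qquad \iota=\log(2HSABK).$$
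The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 A Lower Bound for Every Window

**Theorem 1.** Let $A\ge2$, $2\le B\le S$, $H\ge C\log S$ and $S\ge C\log^3(HSAB)$. For every $d$, every $T$ dividing $K$ and every algorithm, there are an MG, a satisfiable one-point target and an adversary such that
$$\mathbb E\,\mathrm{Err}_T\ \ge\ \frac{cD}{\log S}\,\min\Big\{\epsilon,\sqrt{\epsilon/T}\Big\}.$$

We describe the games here and analyze them in Appendix A. Let $H_0=\lfloor H/4\rfloor$, let $n$ be the largest power of two not exceeding $S/16$, and let $B'=\min\{B,n\}$.

**Outcomes.** There are two absorbing states, $\oplus$ and $\ominus$. To *stop with value $v$* is to move to $\oplus$ with probability $v$ and to $\ominus$ otherwise. The return is the all-ones vector $\mathbf 1$ at $\oplus$ during the last $H_0$ steps, and zero elsewhere. Every episode stops by step $2H_0+1$. The expected return is therefore $H_0u\mathbf 1$, where $u$ is the probability of reaching $\oplus$. The target is the point $u=1/2$.

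**Registers.** A register $i$ consists of two states.

- The state $\mathrm{out}_i$ loops until step $2H_0$. At that step the agent either stops with value $1/2$ or moves to $\mathrm{in}_i$.
- The state $\mathrm{in}_i$ loops until step $2H_0+1$. At that step the agent chooses to stop with value $0$ or $1$.

Under a given policy, let $x_i$ and $y_i$ be the probabilities of reaching $\oplus$ from $\mathrm{out}_i$ and $\mathrm{in}_i$. Since $x_i$ is a convex combination of $1/2$ and $y_i$,
$$y_i\ge1/2\quad\Longrightarrow\quad x_i\ge1/2.\tag{3.1}$$
The registers form $n+1$ *groups*. These are the pairs $\{(j,+),(j,-)\}$ for $j\in[n]$, and one group of *selectors* $\{1,\dots,B'\}$.

**The adversary's options.** At $s_1$ the adversary either *idles*, which stops with value $1/2$, or enters a binary tree in which it selects one of the following.

- *Audit a group.* With probability $1/2$, stop with value $0$. Otherwise the agent selects a register $i$ of the group and moves to $\mathrm{in}_i$.
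- *Test.* With probability $1/2$, stop with value $1-\tau$. Otherwise the agent enters a waiting state, must leave it at one of $H_0$ consecutive steps, and descends a complete binary tree to one of $n$ leaves.

A reachable tuple $z=(h,s,a,b)$ with $s$ such a leaf and $b\le B'$ is an *arm*. There are $N_0=H_0nAB'$ arms. Arm $z$ has an unknown vector $Z_z\in[-1,1]^n$ and transitions
$$P_z(\mathrm{out}_b)=\frac12,\qquad P_z(\mathrm{out}_{(j,\pm)})=\frac{1\pm\alpha Z_{z,j}}{4n}.$$
The known numbers $\alpha,\tau\in[0,1]$ are fixed in Appendix A.

The agent's choice in an audit is also made through a binary tree. Spare actions duplicate existing ones, and spare states are unreachable. The construction uses at most $16n\le S$ states. Registers are entered by step $H_0+2\log_2n+5\le2H_0$.

**Why the game is hard.** A Markov policy cannot tell whether it reached $\mathrm{in}_i$ through a test or an audit. If it does reasonably well in every audit, (3.1) makes it overshoot the test by about $\epsilon$, unless it has found a hidden arm. To remove that small overshoot, it must fail some audit by a constant. The adversary then audits with a secret probability, which adds constant variance to the accumulated error. Cancelling a drift of $\epsilon T$ takes about $\epsilon T$ such episodes and leaves an error of order $\sqrt{\epsilon T}$.

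**Remark.** With returns $(1,0)$ at $\oplus$ and $(0,1)$ at $\ominus$, the same proof applies to the target $[0,H_0/2]^2$. Two ordinary cost constraints thus suffice.

## 4 Short Windows: Playing a Plausible Model

Both of our algorithms use the following two components.

**Model update.** Split the successors observed at each $z$ into consecutive batches of sizes $2,4,8,\dots$. The *level* $\ell$ of $z$ is its number of completed batches, and the vector of all levels is the *profile*. Batch $\ell$ has a training half and a validation half, each of size $n_\ell=2^{\ell-1}$. Let $\hat P_z$ and $\check P_z$ be the empirical distributions of these halves in the last completed batch. At level $0$, both are uniform and $n_0=1$. For $z$ at level $\ell$, set
$$\zeta_z=C_0\sqrt{S\iota/n_\ell},\qquad \beta_z=C_0D\sqrt{d\iota/n_\ell},$$
where $C_0$ is a large absolute constant.

**Model selection.** Let $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. A kernel $\tilde P$, with minimax values $\tilde V^\star$, is *plausible* if

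- (a) $\mathbb W^\star$ is satisfiable under $\tilde P$;
- (b) $\mathrm{Hel}(\tilde P_z,\hat P_z)\le\zeta_z$ for all $z$;
- (c) $|(\tilde P_z-\hat P_z)\tilde V^\star_{h+1}(\theta,\cdot)|\le\beta_z$ for all $z$ and all $\|\theta\|\le1$.

Select a plausible $\tilde P$, and a policy $\tilde\mu$ that satisfies the target under $\tilde P$. The selection follows a fixed rule that sees only the profile and $\hat P$. If no kernel is plausible, require only (a).

**Algorithm 1.** In each episode, select $(\tilde P,\tilde\mu)$, play $\tilde\mu$, and update the model.

**Theorem 2.** Under Assumption 1, for every adversary and every $T$, Algorithm 1 has
$$\mathbb E\,\mathrm{Err}_T\le C\iota D\epsilon=C\iota\sqrt{dH^3S^2AB/K}.$$

For $T\le1/\epsilon$, this matches Theorem 1 in every parameter, up to logarithms.

## 5 Long Windows: Penalized Planning

On longer windows we want to cancel the bias of $\tilde\mu$ without adding much variance. We measure returns against the worst-case values of $\tilde\mu$, and charge the planner for the second moment of that measurement.

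Let $\Theta$ be a $1/K$-net of the unit ball with $|\Theta|\le(3K)^d$. For $\theta\in\Theta$, define the baseline $F_h^\theta(s)=\max_\nu\theta\cdot\tilde{\mathbf V}_h^{\tilde\mu,\nu}(s)$, computed under $\tilde P$. For a kernel $P'$ and a mixed action $\pi$, define the advantage
$$G_h^\theta[P'](s,\pi,b)=\sum_a\pi(a)\big(\theta\cdot\mathbf r_z+P'_zF_{h+1}^\theta\big)-F_h^\theta(s),\qquad z=(h,s,a,b).$$
We have $|F^\theta_h|\le D$ and $|G^\theta_h|\le2D$. Condition (a) and the Bellman equation give
$$F_1^\theta(s_1)\le\max_{\mathbf x\in\mathbb W^\star}\theta\cdot\mathbf x,\qquad G_h^\theta[\tilde P](s,\tilde\mu_h(s),b)\le0.\tag{5.1}$$

**Algorithm 2.** Assume $T\ge1/\epsilon$. Set $\eta=1/(6HD\sqrt{\epsilon T})$ and $\Gamma=12\eta H^2D^2$. At the start of each window, reset the weights $w^k$ to the uniform distribution on $\Theta$. In episode $k$:

1. **Model selection.** Select $(\tilde P,\tilde\mu)$ and set
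$$\bar\theta=\sum_\theta w^k(\theta)\,\theta,\qquad \mathrm{pen}_h(s,\pi,b)=3\eta H\sum_\theta w^k(\theta)\,G_h^\theta[\tilde P](s,\pi,b)^2.$$
2. **Planning.** Starting from $U_{H+1}=0$, compute
$$\begin{aligned}Q_z&=\max\{\bar\theta\cdot\mathbf r_z+\hat P_zU_{h+1}-\beta_z-\Gamma\zeta_z,\ -D\},\\ U_h(s)&=\min_\pi\max_b\Big\{\sum_a\pi(a)Q_z+\mathrm{pen}_h(s,\pi,b)\Big\}.\end{aligned}\tag{5.2}$$
Let $\mu_h^k(s)$ be a minimizer, and play $\mu^k$.
3. **Dual update.** From the observed trajectory and the validation estimate, compute
$$Y^k(\theta)=\sum_hG_h^\theta[\check P](s_h,\mu_h^k(s_h),b_h),\qquad w^{k+1}(\theta)\propto w^k(\theta)\,e^{\eta Y^k(\theta)+\eta^2Y^k(\theta)^2}.$$
4. **Model update.** Add the trajectory to the batches.

**Theorem 3.** Under Assumption 1, for every adversary and every $T\ge1/\epsilon$, Algorithm 2 has
$$\mathbb E\,\mathrm{Err}_T\le C\iota\Big(d^{3/2}H^{5/2}\sqrt{\epsilon/T}+R_K\Big),\qquad R_K=\sqrt{d^2H^4SAB/K}.$$

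For $d\le S$, the term $R_K$ is the rate (1.1). For $d>S$, Theorem 2 already gives (1.1) on every window. Combining the bounds locates the threshold.

**Corollary 4.** Let $T^\star=\sqrt{K/(AB)}$.

1. If $T\ge dH^{3/2}T^\star$, Algorithm 2 has $\mathbb E\,\mathrm{Err}_T\le C\iota R_K$.
2. Assume the conditions of Theorem 1 and $S\ge C\lambda^2dH\log^2S$. If some algorithm guarantees $\mathbb E\,\mathrm{Err}_T\le\lambda R_K$ under Assumption 1, then $T\ge cT^\star/(\lambda^2dH^{3/2}\log^2S)$.

## 6 Conclusion and Future Work

For satisfiable targets, the guarantee of Yu et al. can be moved from the whole run to windows of about $\sqrt{K/(AB)}$ episodes, and no further. As the windows shrink below that length, the dependence on the number of states rises from $\sqrt S$ to $S$.

Our bounds leave a polynomial gap in $d$ and $H$ in the intermediate range. For $B>S$, the lower bound holds only with $B$ replaced by $S$. Its proof also relies on the protocol: policies are Markov, the adversary sees $\mu^k$, and $\nu^k$ stays hidden. We have not determined the rates under other protocols. Finally, our upper bounds are statistical, and we do not claim that model selection takes polynomial time.

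## A Proofs for Section 3

We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on the polynomial approximation of $|t|$, which is stated there.

**Lemma 5 (Moment matching).** For every even $L\ge2$, there are probability measures $\Lambda_0,\Lambda_1$ on $[-1,1]$ with equal moments up to order $L$ and
$$\kappa:=\int|t|\,d\Lambda_1-\int|t|\,d\Lambda_0\ge c/L.$$

Take the least even $L$ with $L!\ge256n^2$, so that $\kappa\ge c/\log S$. Let $\bar\phi$ be the average of the two integrals, and set
$$m=\lceil16K/N_0\rceil,\qquad \alpha=\sqrt{n/m},\qquad \tau=\frac{3-\alpha\bar\phi}8,\qquad \gamma=\frac{\alpha\kappa}{128}.$$
Since $cHSAB\le N_0\le K/S$, we have $c\epsilon\le\alpha\le1$. Hence $\gamma\ge c\epsilon/\log S$ and $\tau\ge1/4$.

Draw an arm $z^\star$ uniformly. Draw the coordinates of $Z_{z^\star}$ from $\Lambda_1$ and those of every other arm from $\Lambda_0$, all independently. Put $\phi_z=\|Z_z\|_1/n$. Call the game *regular* if
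$$\phi_{z^\star}\ge\bar\phi\qquad\text{and}\qquad\phi_z\le\bar\phi-\kappa/4\quad\text{for all }z\ne z^\star.$$
By Hoeffding's inequality, this fails with probability at most $N_0e^{-n\kappa^2/8}$. The assumption on $S$ makes this at most $1/16$.

The probability of reaching $\oplus$ from arm $z=(h,s,a,b)$ is $x_b/2+v_z$, where
$$v_z=\frac1{4n}\sum_{j\in[n]}\sum_{\sigma=\pm1}(1+\sigma\alpha Z_{z,j})\,x_{(j,\sigma)}.$$
If every pair contains a register with $x\ge1/2$, then
$$v_z\ge(1-\alpha\phi_z)/8.\tag{A.1}$$

**Lemma 6 (Satisfiability).** In a regular game, the target is satisfiable.

*Proof.* The agent can *close* a register, taking $y=1$ and $x=1/2$. It can instead *open* it, taking $y=0$ and any $x\in[0,1/2]$.

Write $z^\star=(h^\star,s^\star,a^\star,b^\star)$. In a test, go to $s^\star$ at step $h^\star$ and play $a^\star$. In each pair, close the register with the smaller probability under $P_{z^\star}$, breaking ties arbitrarily, and open the other with a common value $x=t$. At $t=0$ we have $v_{z^\star}=(1-\alpha\phi_{z^\star})/8\le\tau-1/4$. At $t=1/2$ we have $v_{z^\star}=1/4\ge\tau-1/4$. Choose $t$ so that $v_{z^\star}=\tau-1/4$, and close selector $b^\star$.

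For $z=(h^\star,s^\star,a^\star,b)$ with $b\ne b^\star$, regularity and (A.1) give $\tau-1/4\le v_z\le1/4\le\tau$. Open selector $b$ with $x_b=2(\tau-v_z)\in[0,1/2]$. Every arm that the adversary can now reach has value exactly $\tau$, so a test gives $u=1/2$.

In an audit, select a closed register. This gives $u=1/2$, as does idling. ∎

**The adversary.** Call $\mu^k$ *broken* if some group has $y_i<1/2$ for all its registers, and *sound* otherwise. Let $u_k$ be the value of $u$ under $(\mu^k,\nu^k)$.

If $\mu^k$ is broken, draw a fresh $p_k$ uniformly from $\{1/4,3/4\}$. The policy $\nu^k$ audits the first such group with probability $p_k$, and idles otherwise. That audit reaches $\oplus$ with probability below $1/4$, so
$$u_k-\tfrac12=-p_kg_k,\qquad g_k\in[\tfrac14,\tfrac12],\tag{A.2}$$
where $g_k$ is determined by $\mu^k$. Set $q^k\equiv0$ in this case.

If $\mu^k$ is sound, $\nu^k$ tests, and at every leaf it plays the first selector $b$ with $y_b\ge1/2$. Let $q^k$ be the law of the arm reached, given that one is reached. In a regular game, (3.1) and (A.1) give
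$$u_k-\tfrac12\ \ge\ \frac\alpha{16}\sum_zq^k(z)(\bar\phi-\phi_z)\ \ge\ \frac\alpha{16}\Big(\frac\kappa4-2q^k(z^\star)\Big).\tag{A.3}$$

The adversary uses neither $z^\star$ nor the vectors $Z_z$, and $q^k$ is a function of $\mu^k$.

**Lemma 7 (The arm stays hidden).** With probability at least $13/16$, we have $\sum_kq^k(z^\star)\le\kappa K/64$.

*Proof.* Give each arm a list of pairs $(j,\sigma)$, independent given $Z_z$, with $j$ uniform and $\sigma=\pm1$ of mean $\alpha Z_{z,j}$. A visit consumes one entry. An independent fair coin decides whether to move to that register or to the selector.

We first compare the laws of the first $m$ entries under the two priors. Condition on the indices, whose law is the same under both. Signs belonging to different indices are then independent. If an index occurs $r$ times, its signs have density $\int\prod_{i\le r}(1+\alpha t\sigma_i)\,d\Lambda(t)$ with respect to the uniform law. By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is at most $4\sum_{l>L}\binom rl\alpha^{2l}$.

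Here $r$ is binomial, and $\mathbb E\binom rl\le(m/n)^l/l!$. Summing over the indices and using Jensen's inequality bounds the total variation distance by
$$n\Big(\sum_{l>L}\frac{(m\alpha^2/n)^l}{l!}\Big)^{1/2}\le\frac n{\sqrt{L!}}\le\frac1{16}.$$

Let $E$ be the event that $z^\star$ is visited at most $m$ times and $\sum_kq^k(z^\star)\le\kappa K/64$. Suppose first that every arm, including $z^\star$, is drawn from $\Lambda_0$. Then $z^\star$ is independent of the run. The total number of arm visits and the sum $\sum_{k,z}q^k(z)$ are both at most $K$. Markov's inequality gives
$$\Pr(E^c)\le\frac K{N_0m}+\frac{64}{\kappa N_0}\le\frac18.$$
The event $E$ depends on the list of $z^\star$ only through its first $m$ entries. Switching that arm to $\Lambda_1$ therefore changes $\Pr(E)$ by at most $1/16$. ∎

**Proof of Theorem 1.** Condition on $z^\star$, the game, the agent's randomness and all $K$ trajectories. This fixes every $\mu^k$, every $g_k$, and $u_k$ in every sound episode. Each $p_k$ affects the run only through the adversary's first action in episode $k$. The $p_k$ are therefore conditionally independent, and each takes its two values with probabilities $1/4$ and $3/4$ in some order.

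With probability at least $3/4$, the game is regular and the conclusion of Lemma 7 holds. In that case at least half of the windows have $\sum_{k\in I}q^k(z^\star)\le\kappa T/32$. Fix such a window. Let $M$ be its number of broken episodes, and put $X=\sum_{k\in I}(u_k-\frac12)$.

*Case 1: $M\le\gamma T$.* Then $M\le T/4$, and (A.2) and (A.3) give
$$X\ge\frac\alpha{16}\Big(\frac{3\kappa T}{16}-\frac{\kappa T}{16}\Big)-\frac M2\ge\frac{\gamma T}2.$$

*Case 2: $M>\gamma T$.* Let $p_k'$ be conditionally independent copies of $p_k$, so that $\mathbb E|p_k-p_k'|=3/16$. In the next display, expectations are conditional and sums run over the broken episodes of $I$:
$$\mathbb E|X|\overset{(i)}\ge\frac12\,\mathbb E\Big|\sum g_k(p_k-p_k')\Big|\overset{(ii)}\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum g_k^2(p_k-p_k')^2\Big)^{1/2}\overset{(iii)}\ge\frac{\sum g_k\mathbb E|p_k-p_k'|}{2\sqrt{2M}}\ge\frac{\sqrt{\gamma T}}{64}.$$
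Here (i) is the triangle inequality, (ii) is Khintchine's inequality for independent symmetric summands, and (iii) is Cauchy–Schwarz.

The distance of the window's average from the target is $\sqrt d\,H_0|X|/T$. Hence
$$\mathbb E\big[\mathbf 1\{\text{regular}\}\,\mathrm{Err}_T\big]\ge\frac38\sqrt d\,H_0\min\Big\{\frac\gamma2,\frac1{64}\sqrt{\frac\gamma T}\Big\}.$$
Some regular game has at least this expected error, and its target is satisfiable by Lemma 6. Substituting $\gamma\ge c\epsilon/\log S$ proves the theorem. ∎

## B Proofs for Section 4

Let $\mathbb E_k$ denote expectation given the past and $(\mu^k,\nu^k)$. A sum $\sum_hf_z$ is evaluated at the tuples visited in episode $k$, using the estimates at the start of that episode.

Levels never exceed $J=\lfloor\log_2K\rfloor$. We may draw all batches in advance and reveal their entries as visits occur. A tuple is visited at most $4n_\ell$ times while at level $\ell$. Thus $\sum_{k,h}1/n_\ell\le4N(J+1)$, which gives
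$$\sum_{k,h}\zeta_z^2\le CSN\iota^2,\qquad\sum_{k,h}\beta_z^2\le CD^2dN\iota^2.\tag{B.1}$$

**Lemma 8 (Concentration).** There is an event $\mathcal G$ of probability at least $1-1/K$ on which, for every profile, $P$ is plausible and $\mathrm{Hel}(\check P_z,P_z)\le\zeta_z$ for all $z$.

*Proof.* Condition (a) is Assumption 1, and level $0$ is trivial. The empirical law $\hat p$ of $n$ samples from $p$ satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $\mathrm{Hel}^2\le\mathrm{KL}$, a union bound over tuples and levels gives both Hellinger bounds.

For (c), we use the covering argument of Yu et al. The function $V^\star_{h+1}(\theta,\cdot)$ is nonrandom, bounded by $D$, and $D$-Lipschitz in $\theta$. Apply Hoeffding's inequality for every tuple, level and $\theta\in\Theta$. Extending to the unit ball costs $2D/K$. ∎

The next lemma is a form of the subadditivity of Hellinger distance (cf. Jayram, 2009). We include a proof.

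**Lemma 9 (Trajectory laws).** For any policy pair, the total variation distance between the trajectory laws under $P$ and $\tilde P$ is at most $3\big(\mathbb E\sum_h\mathrm{Hel}^2(P_z,\tilde P_z)\big)^{1/2}$, with expectation under $P$.

*Proof.* Let $L_h$ be the likelihood ratio of $\tilde P$ to $P$ after $h$ transitions. The distance equals $\mathbb E(1-L_H)_+$. Let $t$ be the first step with $L_t>4$, or $H$ if there is none. Then $(1-L_H)_+\le2|1-\sqrt{L_t}|$ pointwise. Since $\mathbb EL_t\le1$,
$$\mathbb E(1-\sqrt{L_t})^2\le2(1-\mathbb E\sqrt{L_t})=\mathbb E\sum_{h\le t}\sqrt{L_{h-1}}\,\mathrm{Hel}^2(P_z,\tilde P_z)\le2\,\mathbb E\sum_h\mathrm{Hel}^2(P_z,\tilde P_z).$$
Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 2.** Under $\tilde P$, the value of $(\tilde\mu,\nu^k)$ lies in $\mathbb W^\star$. So $\operatorname{dist}(\mathbf V^k,\mathbb W^\star)$ is at most $D$ times the distance in Lemma 9. On $\mathcal G$ we have $\mathrm{Hel}(P_z,\tilde P_z)\le2\zeta_z$, and $\mathrm{Hel}^2\le2$ always. Jensen's inequality and (B.1) give
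$$\mathbb E\,\mathrm{Err}_T\le\mathbb E\,\mathrm{Err}_1\le3D\Big(\frac{CSN\iota^2+2H}K\Big)^{1/2}\le C\iota D\epsilon.\qquad∎$$

## C Proofs for Section 5

Since $\epsilon T\ge1$, we have $6\eta HD\le1$ and $\eta|Y^k(\theta)|\le1/3$. Also $0\le\mathrm{pen}_h\le\Gamma/H$.

Let $U_h^0(\theta,\cdot)$ solve (5.2) with $\bar\theta=\theta$ and no penalty. This function is bounded by $D$ and is $D$-Lipschitz in $\theta$. Backward induction gives $0\le U_h-U_h^0(\bar\theta,\cdot)\le\Gamma$. Define
$$\hat\xi_z=\max_{\theta\in\Theta}\big|(\hat P_z-P_z)U^0_{h+1}(\theta,\cdot)\big|,\qquad\check\xi_z=\max_{\theta\in\Theta}\big|(\check P_z-P_z)F^\theta_{h+1}\big|.$$
We will use $\|p-q\|_1\le2\,\mathrm{Hel}(p,q)$. It implies $|(p-q)f|\le\Gamma\,\mathrm{Hel}(p,q)$ whenever $0\le f\le\Gamma$.

**Lemma 10 (Sum of estimation errors).** $\mathbb E\sum_{k,h}(\hat\xi_z^2+\check\xi_z^2)\le CD^2dN\iota^2$.

*Proof.* A *chain* is a sequence of profiles from $(0,\dots,0)$ to $(J,\dots,J)$ that raises one level by one at each move. There are at most $N^{NJ}$ chains, each with $NJ+1$ profiles. The profiles of any run lie on one chain.

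Fix a chain. For each $z$ and $1\le\ell\le J$, let $\hat\Xi_{z,\ell}$ be $n_\ell/D^2$ times the largest squared error of the training half of batch $\ell$ in estimating $P_zU^0_{h+1}(\theta,\cdot)$. The maximum runs over $\theta\in\Theta$ and the profiles of the chain. Define $\check\Xi_{z,\ell}$ in the same way, using the validation half and $F^\theta_{h+1}$.

Expose the training halves in decreasing order of $h$, and then the validation halves. For a fixed profile, $U^0_{h+1}$ depends only on training data from steps after $h$, and $F^\theta_{h+1}$ depends only on training data. So when a half is exposed, its test functions are already determined, and its samples are independent of everything exposed before.

For one function, Hoeffding's inequality bounds the probability that the scaled squared error exceeds $x$ by $2e^{-x/2}$. Each $\Xi$ therefore has conditional moment $\mathbb Ee^{\Xi/4}\le3(NJ+1)|\Theta|$. Multiply these bounds, sum over the chains and apply Jensen's inequality:
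$$\mathbb E\max_{\text{chains}}\sum_{z,\ell}(\hat\Xi_{z,\ell}+\check\Xi_{z,\ell})\le4NJ\log N+8NJ\log\big(3(NJ+1)|\Theta|\big)\le CdN\iota^2.$$
The visits to $z$ at level $\ell\ge1$ contribute at most $4D^2(\hat\Xi_{z,\ell}+\check\Xi_{z,\ell})$ to the sum in the lemma. All visits at level $0$ contribute at most $16ND^2$. ∎

**Lemma 11 (Dual update).** Let $\Phi^k=\sum_\theta w^k(\theta)\,\mathbb E_k[Y^k(\theta)+3\eta Y^k(\theta)^2]$. For each window $I$,
$$\mathbb E\max_{\theta\in\Theta}\sum_{k\in I}\mathbb E_kY^k(\theta)\le\frac{2\log|\Theta|}\eta+\mathbb E\sum_{k\in I}\Phi^k.$$

*Proof.* For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. The first inequality gives $\mathbb E_k\exp(\eta\mathbb E_kY^k-\eta Y^k-\eta^2(Y^k)^2)\le1$. Multiplying over $k$, summing over $\theta$ and applying Jensen's inequality,
$$\mathbb E\max_\theta\sum_{k\in I}\big(\mathbb E_kY^k-Y^k-\eta(Y^k)^2\big)\le\frac{\log|\Theta|}\eta.$$
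The second inequality bounds the growth of the normalizer of the weights, and gives
$$\max_\theta\sum_{k\in I}\big(Y^k+\eta(Y^k)^2\big)\le\frac{\log|\Theta|}\eta+\sum_{k\in I}\sum_\theta w^k(\theta)\big(Y^k+3\eta(Y^k)^2\big).$$
Take expectations and add the two bounds. ∎

**Lemma 12 (Planning).** Let $\bar F_h=\sum_\theta w^k(\theta)F^\theta_h$. If $\tilde P$ is plausible, then $U_1(s_1)\le\bar F_1(s_1)$. In all cases,
$$\bar\theta\cdot\mathbf V^k+\mathbb E_k\sum_h\mathrm{pen}_h\le U_1(s_1)+\mathbb E_k\sum_h\Big(\beta_z+\Gamma\zeta_z+\hat\xi_z+\frac{2D}K+\Gamma\,\mathrm{Hel}(P_z,\hat P_z)\Big),$$
where $\mathrm{pen}_h$ is evaluated at $(s_h,\mu^k_h(s_h),b_h)$.

*Proof.* Let $\tilde U$ solve (5.2) under $\tilde P$, with the penalty but without bonus or clipping. Then $0\le\tilde U_h-\tilde V^\star_h(\bar\theta,\cdot)\le\Gamma$. Conditions (b) and (c) imply
$$|(\hat P_z-\tilde P_z)\tilde U_{h+1}|\le\beta_z+\Gamma\zeta_z.$$
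Also $\bar\theta\cdot\mathbf r_z+\tilde P_z\tilde U_{h+1}\ge-D$. Backward induction gives $U\le\tilde U$.

Next, suppose $\tilde U_{h+1}\le\bar F_{h+1}$, and take $\pi=\tilde\mu_h(s)$. By (5.1), the numbers $g_{\theta,b}=G_h^\theta[\tilde P](s,\pi,b)$ lie in $[-2D,0]$. Since $6\eta HD\le1$,
$$\tilde U_h(s)\le\bar F_h(s)+\max_b\sum_\theta w^k(\theta)\big(g_{\theta,b}+3\eta Hg_{\theta,b}^2\big)\le\bar F_h(s).$$
This proves the first claim by induction.

For the second claim, (5.2) gives, for every $b$,
$$U_h(s)\ge\sum_a\mu^k_h(a\mid s)\big(\bar\theta\cdot\mathbf r_z+\hat P_zU_{h+1}-\beta_z-\Gamma\zeta_z\big)+\mathrm{pen}_h(s,\mu_h^k(s),b).$$
Sum along the trajectory and take $\mathbb E_k$. The values of $U$ telescope, leaving the terms $(P_z-\hat P_z)U_{h+1}$. Split $U_{h+1}$ into $U^0_{h+1}(\bar\theta,\cdot)$ and a remainder in $[0,\Gamma]$. Each such term is then at most $\hat\xi_z+2D/K+\Gamma\,\mathrm{Hel}(P_z,\hat P_z)$. ∎

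**Proof of Theorem 3.** The two players' actions are independent given the state, so the true advantages telescope:
$$\mathbb E_k\sum_hG^\theta_h[P](s_h,\mu^k_h(s_h),b_h)=\theta\cdot\mathbf V^k-F^\theta_1(s_1).$$
Consequently
$$\big|\mathbb E_kY^k(\theta)-\theta\cdot\mathbf V^k+F^\theta_1(s_1)\big|\le\mathbb E_k\sum_h\check\xi_z.\tag{C.1}$$

For $\mathbf v\in[0,H]^d$ we have $\operatorname{dist}(\mathbf v,\mathbb W^\star)=\max_{\|\theta\|\le1}\min_{\mathbf x\in\mathbb W^\star}\theta\cdot(\mathbf v-\mathbf x)$. Restricting $\theta$ to $\Theta$ loses at most $D/K$. By (5.1), (C.1) and Lemma 11,
$$\mathbb E\,\mathrm{Err}_T\le\frac DK+\frac{2\log|\Theta|}{\eta T}+\frac1K\,\mathbb E\sum_k\Big(\Phi^k+\sum_h\check\xi_z\Big).\tag{C.2}$$

We now bound $\Phi^k$. Cauchy–Schwarz gives $Y^k(\theta)^2\le H\sum_hG^\theta_h[\check P]^2$, and
$$G^\theta_h[\check P]^2\le G^\theta_h[\tilde P]^2+4D^2\sum_a\mu^k_h(a\mid s)\,\|\check P_z-\tilde P_z\|_1.$$
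Together with (C.1), this yields
$$\Phi^k\le\bar\theta\cdot\mathbf V^k-\bar F_1(s_1)+\mathbb E_k\sum_h\big(\check\xi_z+\mathrm{pen}_h+\Gamma\|\check P_z-\tilde P_z\|_1\big).$$

Apply Lemma 12 and take full expectations. On $\mathcal G$ we have $U_1(s_1)\le\bar F_1(s_1)$, $\mathrm{Hel}(P_z,\hat P_z)\le\zeta_z$ and $\|\check P_z-\tilde P_z\|_1\le6\zeta_z$. The complement of $\mathcal G$ contributes at most $C(D+H\Gamma)/K$ per episode. This contribution and the terms $D/K$ are absorbed, because $\beta_z\ge D/K$ and $\zeta_z\ge1/K$. Hence (C.2) becomes
$$\begin{aligned}\mathbb E\,\mathrm{Err}_T&\le\frac{Cd\iota}{\eta T}+\frac CK\,\mathbb E\sum_{k,h}\big(\hat\xi_z+\check\xi_z+\beta_z+\Gamma\zeta_z\big)\\&\overset{(i)}\le C\iota\Big(\frac d{\eta T}+D\sqrt{\frac{dHN}K}+\Gamma\sqrt H\,\epsilon\Big),\end{aligned}$$
where (i) uses Cauchy–Schwarz, (B.1) and Lemma 10. The three terms in parentheses equal $6d^{3/2}H^2\sqrt{\epsilon/T}$, $R_K$ and $2d^{1/2}H^{5/2}\sqrt{\epsilon/T}$. ∎

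**Proof of Corollary 4.** We have $T^\star=S\sqrt H/\epsilon$ and $R_K=dH^{3/2}\epsilon/\sqrt S$. If $T\ge dH^{3/2}T^\star$, then $T\ge1/\epsilon$ and $d^{3/2}H^{5/2}\sqrt{\epsilon/T}\le R_K$. Theorem 3 gives the first claim.

For the second claim, Theorem 1 implies
$$\min\Big\{1,\frac1{\epsilon T}\Big\}\le\frac{C\lambda^2dH\log^2S}S.$$
The right side is below $1$ when the constant in the assumption on $S$ is large enough. It therefore bounds $1/(\epsilon T)$, and rearranging gives the claim. ∎
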